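# Per-Objective Complexity Bounds for Smooth Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many evaluations of individual objectives are needed to find an $\varepsilon$-Pareto stationary point of $m$ functions with $L$-Lipschitz gradients. The known lower bounds, due to Sampaio, do not grow with $m$. We obtain the dependence on $m$ through a lifting that locks the weights of any stationarity certificate. Let $R$ bound the initial distance to the Pareto set, let $\Delta$ bound the initial gap of some scalarization, and put $K=L\Delta/\varepsilon^2$. We prove: (i) for $\mu$-strongly convex objectives with $\kappa=L/\mu$ and small $\varepsilon$, the deterministic complexity is $\Theta(m\sqrt\kappa\log(\mu R/\varepsilon))$, and the randomized one is $\Theta(\sqrt{m\kappa}\log(\mu R/\varepsilon))$ when $\kappa\ge m$; (ii) for convex objectives they are $\Theta(m\sqrt K)$ and, up to logarithms, $mK^{1/3}+\sqrt{mK}$; (iii) for nonconvex objectives they are $\Theta(mK)$ and, when $K\ge m^2\log m$, $\Theta(\sqrt m\,K)$. No span assumption is made.

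## 1 Introduction

In multiobjective optimization (MOO), one decision $x$ is judged by several criteria $F(x)=(f_1(x),\dots,f_m(x))$. Gradient methods look for a point at which some convex combination of the $m$ gradients is short. The length of the shortest combination is the Pareto stationarity gap $\mathcal G(x)$.

Sampaio [1] proved lower bounds for reaching $\mathcal G(x)\le\varepsilon$. Their orders are $\sqrt\kappa\log(\mu R/\varepsilon)$ for strongly convex problems, $\sqrt K$ for convex problems and $K$ for nonconvex problems [1, Theorems 4.5, 4.10, 4.12]. The first concerns span methods and the other two concern deterministic methods. They count calls to an oracle that returns all $m$ gradients, so they leave the number of gradients undetermined by a factor $m$. This paper is about that factor.

**Why the factor $m$ is not automatic.** A method may ignore all objectives but one, since a stationary point of $f_1$ is Pareto stationary. On the instances of [1] nothing is lost by doing so. Lower bounds for sums or maxima do not transfer either, because here the method chooses its own weights. A hard instance must resist every choice of weights.

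**Contributions.** The last two columns give the minimax number of evaluations. They are tight up to universal constants, except that the starred entry is tight up to a factor $\log^2(mK)$.

| Objectives | Lower bound in [1] | Deterministic | Randomized |
|---|---|---|---|
| strongly convex, small $\varepsilon$ | $\sqrt\kappa\log\frac{\mu R}{\varepsilon}$ | $m\sqrt\kappa\log\frac{\mu R}{\varepsilon}$ | $\dfrac{m\log(\mu R/\varepsilon)}{\log(1+\sqrt{m/\kappa})}$ |
| convex | $\sqrt K$ | $m\sqrt K$ | $mK^{1/3}+\sqrt{mK}\ \ (*)$ |
| nonconvex | $K$ | $mK$ | $\sqrt m\,K$ if $K\ge m^2\log m$ |

- **A weight-locking lifting.** We force any certificate found within the budget to put weight on prescribed objectives (Theorem 4.2).
- **Deterministic methods pay the full factor $m$.** This implies the three bounds of [1], up to constants, in their original oracle model (Remark 5.6).
- **One bound across all degrees of strong convexity.** The deterministic complexity is $\Theta(m\sqrt\kappa\log(1+\sqrt{K/\kappa}))$. With at least logarithmically many objectives, the scale $\mu R$ inside the logarithm of [1] improves to $\sqrt{L\mu}\,R$, which is optimal.
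- **Randomized methods.** This case is listed as open in [1]. The lower bounds contain the terms $mK^{1/3}$ (convex) and $m\sqrt K$ (nonconvex), which do not occur for finite sums.

**Organization.** Section 2 discusses earlier work and Section 3 sets up the model. Section 4 proves the lower bounds. Section 5 gives upper bounds and compares the rates, and Section 6 lists what remains open. The appendix analyzes two randomized methods.

## 2 Related Work

**Oracle lower bounds.** Chain functions and random rotations are standard tools [2, 3]. Woodworth and Srebro [4] separated deterministic from randomized methods for convex finite sums. We use their device of giving each link of a chain to the components that were not queried. Carmon, Jambulapati, Jin and Sidford [5] give each link to a random component. For minimizing a maximum of smooth convex functions, they obtain a lower bound with the exponents $1/3$ and $1/2$ that reappear here. Peng, Tang and Jia [6] proved the bound $\Omega(\sqrt m\,K)$ for nonconvex finite sums by "dense weak hiding". Our first nonconvex chain is a variant of theirs.

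**Algorithms.** Multiobjective steepest descent [7, 8] and its accelerated form [9] evaluate every objective at every step. Tran and Vicente [10] alternate between objectives with prescribed frequencies. Our upper bounds use accumulative regularization [11] and variance reduction [12–16]. Minimizing a softmax over small balls, and choosing the radius from the linearization error, come from [5, 17]. The randomized guarantees there depend on a Lipschitz constant of the objectives, which our classes do not bound. We also use ideas from dual coordinate ascent [18], from MISO and Catalyst [19], and from the ball-proximal method [20].

**Position of this paper.** The closest work is [1]. We know of no earlier lower bound for Pareto stationarity that grows with $m$ when objectives are evaluated exactly and one at a time. The weight lock and the chains that stay hard under free weights are what make the scalar techniques applicable.

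## 3 Preliminaries

### 3.1 Notation

Throughout, $m\ge8$, $0\le\mu\le L/2$, $\kappa=L/\mu\in[2,\infty]$, and the initial point is $0$. The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants. For $\lambda$ in the unit simplex put $f_\lambda=\sum_i\lambda_if_i$, and let
$$\mathcal G(x)=\min_\lambda\|\nabla f_\lambda(x)\|.$$
For convex objectives, the weak Pareto set is $\mathcal P=\{\mathcal G=0\}=\bigcup_\lambda\arg\min f_\lambda$. We write
$$\Lambda(a,b)=a\log(1+b/a),\qquad \Lambda(\infty,b)=b,\qquad H=\max\{K^{1/3},\sqrt{K/m}\}.$$
The function $\Lambda$ is nondecreasing in $a$ and is at most $b$.

### 3.2 Problem classes

All objectives are $L$-smooth, and the dimension is unrestricted.

- $\mathcal N(\Delta)$ consists of the instances with $f_\lambda(0)-\inf f_\lambda\le\Delta$ for some $\lambda$.
- $\mathcal C_\mu(\Delta)$ consists of the members of $\mathcal N(\Delta)$ whose objectives are $\mu$-strongly convex (convex if $\mu=0$).
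- $\mathcal F_\mu(R)$ consists of the $\mu$-strongly convex instances with $\operatorname{dist}(0,\mathcal P)\le R$.

Smoothness and, for the first inclusion, strong convexity with $\mu>0$ give
$$\mathcal C_\mu(\mu R^2/2)\subseteq\mathcal F_\mu(R)\subseteq\mathcal C_\mu(LR^2/2).\tag{1}$$

### 3.3 Oracle model and algorithm classes

An *evaluation* at $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$. A *vector call*, the unit used in [1], consists of $m$ evaluations at one point. A method knows $\varepsilon$ and the parameters of the class. Its queries and output are arbitrary measurable functions of earlier replies and, if it is randomized, of a random seed.

Let $N_{\rm det}$ be the least budget of evaluations with which a deterministic method outputs a point with $\mathcal G\le\varepsilon$ on every instance of the class. Define $N_{\rm rand}$ in the same way for randomized methods, with success probability at least $1/2$.

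Our instances involve $q$ *hidden vectors*, drawn as a uniformly random orthonormal system in $\mathbb R^d$. A *simulation* runs the method and discloses these vectors gradually. Its replies and disclosures depend only on the queries, the disclosed vectors and independent randomness. The variable has finitely many blocks in $\mathbb R^d$. A run is *regular* if each such block $x$ of each query and of the output satisfies
$$|\langle u,x\rangle|\le\eta\|x\|\quad\text{for every $u$ undisclosed when $x$ was chosen.}\tag{2}$$

**Lemma 3.1 (Regular runs).** Fix $\eta>0$, $q$, the budget and the number of blocks. The probability of a regular run tends to $1$ as $d\to\infty$, uniformly over methods.

*Proof.* Condition on the independent randomness, including the seed, and on the disclosures so far. This determines the next point. By induction on the disclosures, the remaining vectors form a uniformly random orthonormal system in the complement of the disclosed ones. Hence $\mathbb E\langle u,x\rangle^2\le\|x\|^2/(d-q)$. Apply Markov's inequality and a union bound. ∎

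To defeat a method, we find an event of probability above $1/2$ on which the replies are exact for the final instance and the output has $\mathcal G>\varepsilon$. For a deterministic method, the instance may depend on the run. For a randomized method it will be independent of the seed, so averaging yields one bad instance.

We always choose $\eta$ after all other parameters except $d$, and $d$ last. The symbol $o(1)$ refers to $\eta\to0$ and is uniform in $d$.

## 4 Oracle Complexity Lower Bounds

### 4.1 A weight-locking lifting

Put
$$\beta=\frac L{14},\qquad \nu(x)=3\eta\sqrt{1+\|x\|^2},\qquad\psi_B(t)=\int_0^t\min\{s_+,B\}\,ds.$$
The function $\nu$ is convex, $\nabla\nu(0)=0$, and $\|\nabla\nu\|,\|\nabla^2\nu\|\le3\eta$. A *link* $\psi_B(\langle u-u',x\rangle-\nu(x))$ vanishes near any $x$ satisfying (2) for both $u$ and $u'$, however large $x$ is.

**Lemma 4.1 (Sums of links).** Let $\sum_{j=1}^rv_jv_j^\top\preceq4I$ and $E\ge rB$. Suppose that either $\chi=0$, or $\chi$ is $32/R^2$-smooth with $\|\nabla\chi\|\le8/R$ and $256rB^2\le R^2$. For small $\eta$, the function
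$$\sum_{j=1}^r\psi_B\big(\langle v_j,x\rangle-\nu(x)+2B\chi(w)\big)+E\nu(x)+\tfrac12\|w\|^2$$
is convex and $7$-smooth in $(x,w)$.

*Proof.* Mollifying $\psi_B$ and $\chi$ preserves their derivative bounds, so we may assume both are $C^2$. With $\zeta_j=(v_j-\nabla\nu,\,2B\nabla\chi)$, the Hessian is
$$\sum_j\psi_B''\,\zeta_j\zeta_j^\top+\operatorname{diag}\Big(\big(E-\textstyle\sum_j\psi_B'\big)\nabla^2\nu,\ \ I+2B\sum_j\psi_B'\,\nabla^2\chi\Big).$$
The first sum is positive semidefinite, with norm at most $5+o(1)$. The first diagonal block is positive semidefinite and $o(1)$. The second lies between $\frac34I$ and $\frac54I$. ∎

The next theorem supplies functions $h_i$ of a new block $z$. We lift $(g_i)$ to the objectives $f_i=g_i+h_i(z)$, for which $\|\nabla f_\lambda\|^2=\|\nabla g_\lambda\|^2+\|\nabla h_\lambda\|^2$.

**Theorem 4.2 (Weight lock).** Fix a budget $N$, numbers $\varepsilon,\delta>0$ and $\theta\in(0,1]$, and a set $A\subseteq\{1,\dots,m\}$. For small $\eta$ there are functions $h_1,\dots,h_m$ and a simulation such that:

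1. Each $h_i$ is $L$-smooth and $L/2$-strongly convex.
2. If $\lambda_a=\theta$ for all $a\in A$, then $0$ minimizes $h_\lambda$.
3. In a regular run the replies are exact. At the output $z$, every $\lambda$ with $\|\nabla h_\lambda(z)\|\le\varepsilon$ has $\lambda_a\ge\theta-\delta$ for all $a\in A$.

*Proof.* Take hidden vectors $e_{a,j}$ for $a\in A$ and $0\le j\le N+1$. For $M$ chosen below, let $D=4(\varepsilon+M\sqrt m)/L$ and
$$h_i(z)=\frac L4\|z\|^2+M\sum_{a\in A}(\mathbf 1_{a=i}-\theta)\langle e_{a,0},z\rangle+\beta\sum_{a\in A}\sum_{j=1}^{N+1}\Big[\psi_D\big(\langle e_{a,j-1}-e_{a,j},z\rangle-\nu(z)\big)+D\nu(z)\Big].$$
Lemma 4.1 gives part 1. Part 2 follows from $\nabla h_\lambda(0)=M\sum_a(\lambda_a-\theta)e_{a,0}$.

Disclose all $e_{a,0}$ at the start. At evaluation $t$, disclose all $e_{a,t}$ and omit the links with $j>t$ from the reply. In a regular run these links vanish near the query.

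Suppose $\|\nabla h_\lambda(z)\|\le\varepsilon$ at the output. Strong convexity gives $\|z\|\le D/2$, so every link has argument below $D$. Fix $a$ and put
$$y_j=\langle e_{a,j},z\rangle,\qquad t_j=(y_{j-1}-y_j-\nu(z))_+,\qquad t_{N+2}=0.$$
For small $\eta$ we have $\nu(z)\le1$ and, by (2), $y_{N+1}\le1$. For $1\le j\le N+1$, the gradient component along $e_{a,j}$ and the definition of $t_j$ give
$$\beta t_j\le\tfrac L2y_j+\beta t_{j+1}+2\varepsilon,\qquad y_{j-1}\le y_j+t_j+1.$$
Downward induction bounds $\frac L2y_0+\beta t_1$ by a number $Y>0$ that depends only on $N,L,\varepsilon$. The component along $e_{a,0}$ then gives $M(\theta-\lambda_a)\le Y+2\varepsilon$. Take $M=(Y+2\varepsilon)/\delta$. ∎

### 4.2 Distributing a chain among the objectives

Let $n\ge2$, take hidden vectors $u_0,\dots,u_{n-1}$, and put $u_n=0$. For $1\le j\le n$, link $j$ involves only $u_{j-1}$ and $u_j$, and it vanishes near points satisfying (2) for both. There are $k\ge2$ *holders*, and each evaluation concerns at most one of them. Link $j$ belongs to the holders in a set $S_j$.

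The simulation discloses $u_0$ and proceeds in phases. Phase $j$ ends when link $j$ is *released*, which discloses $u_j$. Replies omit unreleased links. We use two rules, adapted from [4] and [5] respectively.

- **Rule D (deterministic methods).** Phase $j$ lasts $\lfloor k/2\rfloor$ evaluations. Then $S_j$ is chosen as $\lceil k/2\rceil$ holders not evaluated during it. After the output, unfinished phases are completed with dummy evaluations.
- **Rule R (randomized methods).** Here $S_j=\{i_j\}$. The holder $i_j$ is drawn in advance, uniformly among those with fewer than $2n/k$ earlier links. Link $j$ is released just before the reply to the first evaluation of $i_j$ in phase $j$.

**Lemma 4.3 (Cost of a chain).** In a regular run, omitting unreleased links changes no reply. If $N\le(n-1)k/40$, then with probability at least $4/5$ the vector $u_{n-1}$ is undisclosed at the output.

*Proof.* In phase $j$, all links beyond $j$ vanish near the query. Link $j$ is either absent from the evaluated objective or already released. This proves the first claim.

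The second claim is immediate under Rule D. Under Rule R, more than $k/2$ holders are eligible to be $i_j$, and the run does not use $i_j$ before link $j$ is released. So phase $j$ ends within $k/20$ evaluations with probability at most $1/10$. If $n-1$ phases end within the budget, at least half of them are this short. By Markov's inequality, that has probability at most $1/5$. ∎

### 4.3 Strongly convex and convex MOO

**Theorem 4.4 (Lower bounds for every $\mu$).** Let $K=L\Delta/\varepsilon^2\ge C$. On $\mathcal C_\mu(\Delta)$:

1. $N_{\rm det}\ge c\,m\,\Lambda(\sqrt\kappa,\sqrt K)$.
2. If $\kappa\ge m$, then $N_{\rm rand}\ge c\,m\,\Lambda(\sqrt{\kappa/m},H)$.
3. If $\kappa<m$ and $K\ge m^C$, then $N_{\rm rand}\ge c\,m\log K/\log(1+\sqrt{m/\kappa})$.

The same statements hold on $\mathcal F_\mu(R)$ with $K=(LR/\varepsilon)^2$, provided $m\ge C\log K$.

The construction uses two copies of each link. One sits in an objective whose weight is locked, which keeps the chain stiff. The other sits in an objective whose weight is free, which allows a scalarization with a small gap. For the distance class, a hidden bump stretches all links at once and creates a Pareto point near the origin.

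*Proof.* **Step 1: The instance.** Let $k=\lfloor m/4\rfloor$. For $i\le k$, holder $i$ consists of objectives $i$ and $k+i$. Put
$$(\omega_0,\omega)=\Big(\frac{\lceil k/2\rceil}{6k},\frac{\lceil k/2\rceil}{3k}\Big)\ \text{ under Rule D},\qquad(\omega_0,\omega)=\Big(\frac1{6k},\frac1{3\min\{n,k\}}\Big)\ \text{ under Rule R},$$
$$\xi=\sqrt{\frac\mu{\beta\omega_0}},\qquad\alpha=2\varepsilon\sqrt n\,(1+\xi)^{2n},\qquad B=\frac\alpha{\beta\omega}\ \le\ B'=\frac\alpha{\beta\omega_0}.$$
We show that a budget $N\le(n-1)k/40$ is insufficient whenever $n\ge2$ and
$$n^2(1+\xi)^{4n}\le10^{-7}\omega K.\tag{3}$$

The variables are $x\in\mathbb R^d$ and $w\in\mathbb R^k$. For the gap class, let $\chi=0$ and $w^*=0$. For the distance class, draw $w^*$ independently and uniformly from the ball of radius $R$, and let
$$\chi(w)=\big(1-4\|w-w^*\|^2/R^2\big)_+^2.$$
This function has the derivative bounds required in Lemma 4.1.

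Let $a_{2k+1},\dots,a_{4k}$ be the signed coordinate vectors of $\mathbb R^k$ multiplied by $3\sqrt kR$, or by $0$ for the gap class. All other $a_i$ are zero. With $v_j=u_{j-1}-u_j$ and $t_j=\langle v_j,x\rangle-\nu(x)$, define
$$g_i(x,w)=\frac\mu2\|x\|^2-\alpha\langle u_0,x\rangle+\beta nB'\nu(x)+\frac{\mu+\beta}2\|w-a_i\|^2+\beta\Psi_i,$$
where $\Psi_i=0$ for $i>2k$ and, for $i\le k$,
$$\Psi_i=\sum_{j:\,i\in S_j}\psi_{B'}(t_j),\qquad\Psi_{k+i}=\sum_{j:\,i\in S_j}\psi_B\big(t_j+2B\chi(w)\big).$$
Lift by Theorem 4.2 with $A=\{1,\dots,k\}$, $\theta=1/(3k)$ and $\delta=\theta/2$.

**Step 2: Membership in the class.** Under either rule, a holder has at most $9n\omega$ links. For the distance class, (3) gives $256\cdot9n\omega B^2\le R^2$. By Lemma 4.1, every $g_i$ is $\mu$-strongly convex with smoothness at most $\mu+7\beta\le L$. Hence the lifted objectives are $\mu$-strongly convex and $L$-smooth.

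Define $\lambda^*$ by placing mass $1/3$ on each of three groups.

- Objectives $1,\dots,k$ get weight $\theta$ each.
- Under Rule D, objectives $k+1,\dots,2k$ get equal weights. Under Rule R, their mass is spread equally over $\min\{n,k\}$ of them, including all that have a link. In both cases each link gets total weight $\omega$ from this group.
- Objectives $2k+1,\dots,4k$ get weights with $\sum_i\lambda_i^*a_i=w^*$. For the distance class this is possible because $\|w^*\|_1\le\sqrt kR$.

Note that $\sum_jv_j=u_0$ and that $z=0$ minimizes $h_{\lambda^*}$.

For the distance class, consider the point $(0,w^*,0)$. There $t_j=-3\eta$, $\chi=1$ and $\nabla\chi=0$. Links in the first group have slope $0$, and links in the second have slope $B$. The $x$-gradient of $f_{\lambda^*}$ is therefore $-\alpha u_0+\beta\omega B\sum_jv_j=0$. The $w$- and $z$-gradients also vanish, so $\operatorname{dist}(0,\mathcal P)\le R$.

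For the gap class, $w=0$ minimizes the $w$-part of $f_{\lambda^*}$. The $x$-part is $o(1)$ at the origin, and everywhere it is at least
$$\beta\omega\sum_j\big(\psi_B(t_j)-Bt_j\big)\ge-\tfrac12\beta\omega nB^2\ge-\Delta/2,$$
by (3). So the gap is at most $\Delta$.

**Step 3: The output is not stationary.** Simulate with $\chi$ replaced by $0$, so that the run is independent of $w^*$. For the distance class, some query or the output lies in the support of $\chi$ with probability at most $(N+1)2^{-k}$. This is at most $1/10$, since $n\le\sqrt K$ and $m\ge C\log K$. By Lemmas 3.1 and 4.3, with probability above $1/2$ the run is regular, the replies are exact, and at the output $\chi=0$ and $u_{n-1}$ is undisclosed.

On this event, suppose $\|\nabla f_\lambda\|\le\varepsilon$ at the output. The lock gives $\lambda_i\ge1/(6k)$ for $i\le k$. Consequently
$$\nabla_xf_\lambda=\mu x-\alpha u_0+\sum_{j=1}^nT_jv_j+o(1),\qquad\beta\omega_0\psi_{B'}'(t_j)\le T_j\le\beta B',\qquad T_n=0.\tag{4}$$
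In particular $\mu\|x\|$ is bounded independently of $\eta$ and $d$, so $\mu\nu(x)=o(1)$.

Put $T_0=\alpha$ and $y_j=\langle u_j,x\rangle$. Summing the components of (4) along $u_j,\dots,u_{n-1}$ gives
$$T_j\le\sqrt n\,\varepsilon+\mu\sum_{l=j}^{n-1}y_l+o(1).$$
If $l\ge1$ and $T_l<\alpha$, then $\psi_{B'}'(t_l)<B'$. Hence $t_l\le T_l/(\beta\omega_0)$, and so $\mu(y_{l-1}-y_l)\le\xi^2T_l+o(1)$. Since $y_n=0$, whenever $T_l<\alpha$ for all $l>j$ we obtain
$$T_j\le\tfrac32\sqrt n\,\varepsilon+\xi^2\sum_{l=j+1}^n(l-j)T_l.\tag{5}$$

Let $\rho=(1+\xi)^2$. For $\xi>0$ and $s\ge1$,
$$\xi^2\sum_{t=1}^st\rho^{s-t}=\xi^2\sum_{r=1}^s\frac{\rho^r-1}{\rho-1}\le\frac{\xi^2\rho}{(\rho-1)^2}(\rho^s-1)\le\rho^s-1.$$
For $\xi=0$, both ends are zero. Downward induction in (5) now gives $T_j\le\frac32\sqrt n\,\varepsilon\rho^{n-j}\le\frac34\alpha$ for every $j$. This contradicts $T_0=\alpha$.

**Step 4: Choice of $n$.** The inequality $\log(1+s)\le s/\sqrt{1+s}$ shows that, for $c\le1/52$,
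$$n\le c\Lambda(a,b),\quad\xi\le13/a\quad\Longrightarrow\quad n(1+\xi)^{2n}\le cb.$$

For part 1, use Rule D. Then $\omega\ge1/6$ and $\xi\le13/\sqrt\kappa$, so $n=\lfloor c\Lambda(\sqrt\kappa,\sqrt K)\rfloor$ satisfies (3) for small $c$.

For part 2, use Rule R, for which $\xi\le5\sqrt{m/\kappa}$, and take $n=\lfloor c\Lambda(\sqrt{\kappa/m},H)\rfloor$. Then
$$n^2(1+\xi)^{4n}/\omega\le3c^2H^2\min\{H,m\}\le3c^2K.$$

For part 3, use Rule R with $n=\lfloor c\log K/\log(1+\sqrt{m/\kappa})\rfloor$. Then $(1+\xi)^{4n}\le K^{20c}$ and $n^2/\omega\le3(\log K)^3$, which gives (3).

In each case the assumed lower bound on $K$ ensures $n\ge2$, and $(n-1)k/40\asymp mn$. ∎

### 4.4 Nonconvex MOO

**Theorem 4.5 (Nonconvex lower bounds).** If $K\ge C$, then on $\mathcal N(\Delta)$
$$N_{\rm det}\ge c\,mK,\qquad N_{\rm rand}\ge c\,(\sqrt m\,K+m\sqrt K).$$

*Proof.* Fix a smooth nondecreasing $\phi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. We build functions $\hat g_i$ that are $C_1V$-smooth, with $C_1$ universal and $V\ge1$, and that have a scalarization with gap at most $2n$. We then rescale:
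$$g_i(x)=\frac{Lb^2}{C_1V}\,\hat g_i(x/b),\qquad b=\frac{24C_1V\varepsilon}L.$$
The $g_i$ are $L$-smooth, and a gradient of norm $1/8$ becomes one of norm $3\varepsilon$. The gap is at most $\Delta$ provided
$$nV\le K/(1152C_1).\tag{6}$$

**A chain with locked weights.** This construction follows the scheme of [6], with orthonormal vectors in place of sign tables. Let $x=(x_1,\dots,x_n)\in(\mathbb R^d)^n$ and $\pi(y)=y/\sqrt{1+\|y\|^2}$. Take vectors $v_{j,i}$ of norm at most $V$ whose mean $\bar v_j$ over $i$ is a unit vector. Put $s_0=1$, $s_j=\langle\bar v_j,\pi(x_j)\rangle$, and
$$\hat g_i(x)=\frac{\|x\|^2}{16}-\sum_{j=1}^n\phi(s_{j-1})\big(1+\langle v_{j,i},\pi(x_j)\rangle\big).$$
The first two derivatives of $\pi$ are bounded independently of $d$. So the Hessian of $\hat g_i$ is block tridiagonal, with blocks of norm $O(V)$. The mean $\hat g$ of these functions satisfies $\hat g(0)=-1$ and $\hat g\ge-2n$.

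We claim that $s_n<1/2$ implies $\|\nabla\hat g\|\ge1/8$. Take the first $j$ with $s_j<1/2$, and write $s=s_j$, $u=\bar v_j$, $y=x_j$ and $\rho=\sqrt{1+\|y\|^2}$. Block $j$ of the gradient is
$$G=\big(\tfrac18+As/\rho^2\big)y-(A/\rho)u,$$
where $A=1+\phi'(s_j)(1+s_{j+1})\ge1$, with $A=1$ if $j=n$. Suppose $\|G\|<1/8$.

- If $s\ge0$, the part of $y$ orthogonal to $u$ has norm below $1$. So $\rho^2<2+\rho^2/4$ and $\rho<2$.
- If $s<0$, then $\langle G,y\rangle=\|y\|^2/8-As/\rho^2$ forces $\|y\|<1$. So $s^2<1/2$ and $\rho<2$.

In both cases $\langle G,u\rangle=s\rho/8-A(1-s^2)/\rho\le-1/4$, a contradiction. This proves the claim.

The simulation uses phases of $\lceil m/25\rceil$ evaluations.

- Against deterministic methods, let $S_j$ be the set of objectives not evaluated in phase $j$. Put $v_{j,i}=(m/|S_j|)\mathbf 1_{i\in S_j}u_j$, so that $V=2$ is admissible. Disclose the hidden vector $u_j$ when phase $j$ ends.
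- Against randomized methods, put $v_{j,i}=\sqrt m\,u_{j,i}$ with hidden vectors $u_{j,i}$, so that $V=\sqrt m$. Evaluating objective $i$ in phase $j$ discloses $u_{j,i}$. The remaining $u_{j,i}$ are disclosed when the phase ends.

In a regular run, a point chosen in phase $j$ has $s_l\le1/5+\sqrt m\,\eta<1/4$ for all $l\ge j$. The summands beyond $j$ vanish near it, so exact replies can be computed from disclosed vectors. If $N<nm/25$, the output has $s_n<1/2$.

Now rescale. The gradients of the $g_i$ differ from their mean by at most some $\Gamma$ that is independent of $x$, $\eta$ and $d$. Lift by Theorem 4.2, locking all objectives with $\theta=1/m$ and $\delta=\varepsilon/(2m\Gamma)$. The gap of the uniform scalarization is unchanged.

If $\|\nabla f_\lambda\|\le\varepsilon$ at the output, then $\lambda$ is within $2m\delta$ of uniform in $\ell_1$. The mean of the $\nabla g_i$ then has norm at most $2\varepsilon$, whereas the claim gives at least $3\varepsilon$. Taking $n$ as large as (6) allows proves $N_{\rm det}\ge cmK$. It also proves $N_{\rm rand}\ge c\sqrt m\,K$ when $K\ge m$.

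**A chain with free weights.** Use Section 4.2 with Rule R, each objective being one holder, and let $V=\min\{n,m\}$. With $\sigma(y)=\int_{-\infty}^y\phi$ and $y_j=\langle u_j,x\rangle-\nu(x)$, define
$$\hat g_i(x)=3n\nu-y_0-\sum_{j=1}^{n-1}\sigma(y_j)+V\sum_{j:\,i\in S_j}\psi_1\big(y_{j-1}-2y_j+2\sigma(y_j)-3\nu\big).$$
Each $y_j$ occurs in at most three terms, so $\hat g_i$ is $O(V)$-smooth for small $\eta$. Condition (2) for $u_j$ gives $y_j\in[-4\nu/3,-2\nu/3]$. Hence $\sigma(y_j)$ may be omitted while $u_j$ is undisclosed, and the links vanish as Section 4.2 requires.

Let $\lambda^*$ be uniform on $V$ objectives that include every $i_j$. The inequalities $\sigma(y)\le y_+$, $y-\sigma(y)\le1/2$ and $\psi_1(t)\ge t_+-1/2$ give $\hat g_{\lambda^*}\ge-3n/2$. Also $\hat g_{\lambda^*}(0)=o(1)$.

For any $\lambda$, let $T_j$ be $V\lambda_{i_j}$ times the slope of $\psi_1$ in link $j$. Up to $o(1)$, the component of $\nabla\hat g_\lambda$ along $u_0$ is $T_1-1$. The component along $u_j$, for $1\le j<n$, is
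$$T_{j+1}-\phi(y_j)-2(1-\phi(y_j))T_j.$$
If $\|\nabla\hat g_\lambda\|<1/8$, induction gives $T_j\ge1/2$ for all $j$. But $T_n=0$ at the output of a regular run in which $u_{n-1}$ is undisclosed. Lemma 4.3 and (6), with $n\asymp\sqrt K$, give $N_{\rm rand}\ge cm\sqrt K$. This also dominates $c\sqrt m\,K$ when $K<m$. ∎

## 5 Upper Bounds and Rate Comparison

Only evaluations are counted, so explicitly known convex subproblems are solved exactly. Assume $K\ge1$. After one vector call we may normalize $F(0)=0$. Put
$$\tau=\frac\Delta{\log m},\qquad\Phi(a)=\tau\log\Big(\frac1m\sum_ie^{a_i/\tau}\Big).$$
On $\mathcal N(\Delta)$ we then have $\max_if_i\ge-\Delta$, $\ \Phi\circ F\ge-2\Delta$ and $\Phi(F(0))=0$.

**Lemma 5.1 (From values to stationarity).** Let $\varrho$ be $L$-smooth, and let $P$ be $\max_if_i+\varrho$ or $\Phi\circ F+\varrho$. Then
$$\mathcal G(x)\le\|\nabla\varrho(x)\|+2\sqrt{L(P(x)-\inf P)}.$$

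*Proof.* Let $v$ be the shortest vector in the convex hull of the vectors $\nabla(f_i+\varrho)(x)$. Its inner product with each of them is at least $\|v\|^2$. The step $-v/(2L)$ therefore lowers every $f_i+\varrho$, and hence $P$, by at least $\|v\|^2/(4L)$. Finally, $\mathcal G(x)\le\|v\|+\|\nabla\varrho(x)\|$. ∎

**Theorem 5.2 (Deterministic upper bounds).** On $\mathcal N(\Delta)$, $N_{\rm det}\le CmK$. On $\mathcal C_\mu(\Delta)$, $N_{\rm det}\le Cm\Lambda(\sqrt\kappa,\sqrt K)$.

*Proof.* The first bound is the steepest descent argument of [8]. While $\mathcal G>\varepsilon$, the step in Lemma 5.1 with $\varrho=0$ lowers every objective by $\varepsilon^2/(4L)$. This can happen at most $4K$ times.

For the second bound we use Nesterov's minimax method [2, §2.3]. On a maximum of $\sigma$-strongly convex, $L'$-smooth functions, it multiplies the optimality gap by at most $2(1-\sqrt{\sigma/L'})^t$ in $t$ vector calls. We combine it with accumulative regularization [11]. Let
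$$S=\lceil\log_2(8\sqrt K)\rceil,\quad\sigma_s=4^{s-S}L,\quad\Delta_s=16^{-s}\Delta,\quad P_0=\max_if_i,\quad x_0=0.$$
Suppose $s<S$ and $x_s$ has gap at most $\Delta_s$ for $P_s$. The same holds for $P_{s+1}=P_s+\frac{\sigma_s}2\|\cdot-x_s\|^2$, whose pieces are $2L$-smooth. So $O(2^{S-s})$ vector calls produce $x_{s+1}$ with gap at most $\Delta_{s+1}$ for $P_{s+1}$. Moreover,
$$\tfrac{\sigma_s}2\|x_{s+1}-x_s\|^2\le P_{s+1}(x_{s+1})-\inf P_s\le2\Delta_s.$$
Summing a geometric series gives $\|x_S-x_s\|\le3\sqrt{\Delta_s/\sigma_s}$. By Lemma 5.1,
$$\mathcal G(x_S)\le3\sum_{s<S}\sqrt{\sigma_s\Delta_s}+2\sqrt{L\Delta_S}\le8\cdot2^{-S}\sqrt{L\Delta}\le\varepsilon.$$
The total is $O(\sqrt K)$ vector calls, which settles the case $K\le\kappa$.

If $K>\kappa$, run this procedure with accuracy $\sqrt{\mu\Delta}$, at a cost of $O(\sqrt\kappa)$ vector calls. By strong convexity, some scalarization has gap at most $\Delta/2$ at the output. Restart there. After $\lceil\log_2(K/\kappa)\rceil$ rounds, the first case applies. ∎

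**Theorem 5.3 (Randomized upper bounds).**

1. On $\mathcal C_\mu(\Delta)$ with $\mu>0$, $\ N_{\rm rand}\le Cm\big(1+\log(\kappa K)/\log(1+\sqrt{m/\kappa})\big)$.
2. On $\mathcal C_0(\Delta)$, $\ N_{\rm rand}\le CmH\log^2(mK)$.
3. On $\mathcal N(\Delta)$, $\ N_{\rm rand}\le C(\sqrt m\,K+mK^{3/4}\log^{1/4}m)$.

*Proof.* Parts 2 and 3 are proved in the appendix. For part 1, fix a $\lambda$ attaining $\mathcal G(0)\le\sqrt{2L\Delta}$. The initial gap of $f_\lambda$ is at most $\kappa\Delta$. By Markov's inequality and smoothness, it suffices to divide its expected gap by $4\kappa K$.

Split each $\lambda_if_i$ into $\lceil m\lambda_i\rceil$ equal parts. This writes $f_\lambda$ as an average of at most $2m$ convex $2L$-smooth functions. The same is true of $f_\lambda-\frac\mu2\|\cdot\|^2$.

If $\kappa\ge m$, Katyusha [12] divides the expected gap by $\rho\ge2$ in $O(\sqrt{m\kappa}\log\rho)$ evaluations.

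If $\kappa<m$, use SVRG. By [13, Theorem 1], an epoch of $M$ steps of size $s<1/(4L)$ costs $O(m+M)$ evaluations and multiplies the expected gap by at most
$$\frac{1/(\mu sM)+4Ls}{1-4Ls}.$$
Tuning as in [14], take $M=400m$ and $s=(\mu LM)^{-1/2}$. The factor is then at most $\frac12\sqrt{\kappa/m}$. ∎

**Corollary 5.4 (Tight strongly convex complexity).** Let $\mu>0$ and $\varepsilon\le\mu R/(m\kappa)^C$. For every $m\ge8$, on $\mathcal F_\mu(R)$,
$$N_{\rm det}\asymp m\sqrt\kappa\log\frac{\mu R}\varepsilon,\qquad N_{\rm rand}\asymp\frac{m\log(\mu R/\varepsilon)}{\log(1+\sqrt{m/\kappa})}.$$

*Proof.* Apply Theorem 4.4 to the smallest class in (1), and Theorems 5.2 and 5.3 to the largest. Both values of $K$ satisfy $\log(K/\kappa)\asymp\log(\kappa K)\asymp\log(\mu R/\varepsilon)$. In part 2 of Theorem 4.4, use $H\ge\sqrt{K/m}$. ∎

**Remark 5.5 (Moderate accuracy).** For all $\kappa\ge m$ and $K\ge C$, the randomized complexity of $\mathcal C_\mu(\Delta)$ is
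$$\min\{\sqrt{m\kappa},\ mK^{1/3}+\sqrt{mK}\}$$
up to a factor $O(\log^2(mK))$. The lower bound is Theorem 4.4. For the upper bound, use part 2 of Theorem 5.3 if $H\le\sqrt{\kappa/m}$. Otherwise $\kappa\le mK$, and part 1 applies.

**Remark 5.6 (Comparison with the vector oracle).** A deterministic method needs at least $N_{\rm det}/m$ vector calls. Theorems 4.4 and 4.5, together with (1), therefore recover the orders in [1, Theorems 4.5, 4.10, 4.12]. The last two of those results bound the gap of $f_1$ in particular. In our deterministic gap instances the good weights $\lambda^*$ can be fixed in advance. We may then replace $f_1$ by $f_{\lambda^*}$, which costs no extra vector calls and cannot decrease $\mathcal G$.

When $m\ge C\log(LR/\varepsilon)$ and $LR/\varepsilon\ge C$, the number of vector calls on $\mathcal F_\mu(R)$ is
$$\Theta\big(\sqrt\kappa\log(1+\sqrt{L\mu}\,R/\varepsilon)\big).$$
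This also covers the range $\varepsilon\ge\mu R$, where [1, Theorem 4.5] gives no bound.

## 6 Conclusion

Although a method may choose its own scalarization, a deterministic one must pay for all $m$ objectives in each of the three regimes. Randomization saves a factor $\sqrt m$ at high accuracy, up to logarithms in the convex case and for $\kappa\ge m$ in the strongly convex case. It saves less when objectives are very numerous.

Some gaps remain. The randomized convex bounds differ by $\log^2(mK)$, and the randomized nonconvex bounds are not matched for $K<m^2\log m$. At moderate accuracy we have not settled randomized methods with $\kappa<m$, or the distance class with $m<C\log K$. Finally, our instances have large dimension, and the lock uses very large individual gradients. Bounding either quantity may change the complexity.

## Appendix A. Analysis of the Randomized Methods

### A.1 Convex objectives

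Put
$$\sigma=\frac L{24K},\quad\gamma=\frac L{\min\{m,K^{1/3}\}},\quad r=\sqrt{\frac\tau{2L}},\quad\delta=\frac\Delta{16K},\quad P=\Phi\circ F+\frac\sigma2\|\cdot\|^2.$$
It suffices to find $x$ with $P(x)\le\min P+\delta$. Indeed, such a point has $\frac\sigma2\|x\|^2\le3\Delta$, so both terms in Lemma 5.1 are at most $\varepsilon/2$.

For a center $y$, write $Q=P+\frac\gamma2\|\cdot-y\|^2=\Phi\circ F+\varrho$, and let $x^+$ minimize $Q$. Let $\zeta=\Delta(mK)^{-C}$ with $C$ large, and put $b=\sqrt{2\zeta/\gamma}$.

**Lemma A.1 (Ball step).** On any ball of radius $r$, the function $Q$ can be minimized to accuracy $\zeta$, with failure probability at most $\alpha$, in $O(m\log(mK/\alpha))$ evaluations.

*Proof.* Maintain affine functions $\ell_i$, each a convex combination of tangents to $f_i$ at points of the ball. Start with the tangents at its center. Then $\ell_i\le f_i$ everywhere, and $f_i-\ell_i\le2Lr^2=\tau$ on the ball.

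Let $x$ minimize $\Phi\circ\ell+\varrho$ on the ball. The minimum value $D$ is at most the minimum $Q^*$ of $Q$ there. Put $p=\nabla\Phi(\ell(x))$ and $\delta_i=f_i(x)-\ell_i(x)\in[0,\tau]$. Then
$$Q(x)-D=\tau\log\sum_ip_ie^{\delta_i/\tau}\le2\sum_ip_i\delta_i.\tag{7}$$

Draw $i$ with probability $q_i=(p_i+1/m)/2$ and evaluate $f_i$ at $x$. Move $\ell_i$ a fraction $\theta_i=1/(4mq_i)\le1/2$ of the way to the new tangent. The vector $g_i=\nabla f_i(x)-\nabla\ell_i$ satisfies $\|g_i\|^2\le2L\delta_i$, because $f_i-\ell_i$ is nonnegative and $L$-smooth.

By convexity of $\Phi$ and first-order optimality of $x$, the new minimum value is at least
$$D+\min_v\Big\{\frac\gamma2\|v\|^2+p_i\theta_i\big(\delta_i+\langle g_i,v\rangle\big)\Big\}\ge D+p_i\theta_i\delta_i\Big(1-\frac{p_i\theta_iL}\gamma\Big)\ge D+\frac{p_i\theta_i\delta_i}2.$$
The last step uses $p_i\theta_i\le1/(2m)$ and $L/\gamma\le m$.

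By (7), the expected increase of $D$ is at least $(Q(x)-D)/(16m)$. Hence $Q^*-D$, which starts at most $\tau$, contracts in expectation by the factor $1-1/(16m)$. The increase never exceeds $Q^*-D$, so also $Q(x)-D\le16m(Q^*-D)$. After $t$ updates,
$$\mathbb E[Q(x)-Q^*]\le16m\tau e^{-t/(16m)}.$$
Markov's inequality finishes the proof. ∎

**Lemma A.2 (Proximal step).** Suppose $\|y-x^+\|\le\bar d:=4\sqrt{\Delta/\gamma}$. At most $1+32\|y-x^+\|^2/r^2$ successful ball steps produce $z$ with $Q(z)\le\min Q+\zeta$, and hence $\|z-x^+\|\le b$.

*Proof.* We use the distance decrease of the ball-proximal method [20]. We have $\bar d\ge r$, and the choice of $\zeta$ ensures $b\le r^2/(100\bar d)$.

Let $z_0=y$, and obtain $z_{j+1}$ by a ball step centered at $z_j$. It lies within $b$ of the exact minimizer $\hat z$ on that ball. If $\|z_{j+1}-z_j\|\le r/2$, then $\hat z$ is interior, so $\hat z=x^+$ and we stop.

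Otherwise $\|\hat z-z_j\|\ge r/4$. The gradient $\nabla Q(\hat z)$ is a nonnegative multiple of $z_j-\hat z$, so convexity gives $\langle z_j-\hat z,x^+-\hat z\rangle\le0$. Thus $\|\hat z-x^+\|^2\le\|z_j-x^+\|^2-r^2/16$. Inductively $\|z_j-x^+\|\le\bar d$, and $2b\bar d+b^2\le r^2/32$. Therefore
$$\|z_{j+1}-x^+\|^2\le\|z_j-x^+\|^2-r^2/32,$$
which bounds the number of steps. ∎

*Proof of Theorem 5.3, part 2.* The Moreau envelope $E(y)=\min Q$ is $\gamma$-smooth and $s$-strongly convex, with $s=\sigma/2$. Its gradient is $\gamma(y-x^+)$. It has the same minimizer $x^*$ and minimum $E^*$ as $P$.

Let $\theta=\sqrt{s/(2\gamma)}$ and $x_0=v_0=0$. Run the accelerated iteration
$$y_t=\frac{x_t+\theta v_t}{1+\theta},\qquad x_{t+1}=y_t-\frac{\tilde g_t}\gamma,\qquad v_{t+1}=(1-\theta)v_t+\theta y_t-\frac\theta s\tilde g_t,$$
where $\tilde g_t=\gamma(y_t-z)$ and $z$ comes from Lemma A.2 with center $y_t$. Put $g_t=\nabla E(y_t)$ and
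$$W_t=E(x_t)-E^*+\tfrac s2\|v_t-x^*\|^2,\qquad\text{so that }W_0\le4\Delta.$$

Assume $W_t\le4\Delta$, and first suppose $\tilde g_t=g_t$. Expanding the square and using $\theta(v_t-y_t)=y_t-x_t$ and strong convexity gives
$$\tfrac s2\|v_{t+1}-x^*\|^2\le(1-\theta)\big(\tfrac s2\|v_t-x^*\|^2+E(x_t)\big)+\theta E^*-E(y_t)+\frac{\|g_t\|^2}{4\gamma}.$$
Adding $E(x_{t+1})\le E(y_t)-\|g_t\|^2/(2\gamma)$ shows that the new potential is at most $(1-\theta)W_t-\|g_t\|^2/(4\gamma)$. In particular $\|g_t\|^2\le16\gamma\Delta$, so Lemma A.2 applies.

The actual $x_{t+1}$ and $v_{t+1}$ differ from these exact updates by at most $b$ and $\theta\gamma b/s$. The function $\sqrt{E-E^*}$ is $\sqrt{\gamma/2}$-Lipschitz. So $\sqrt{W_{t+1}}$ changes by at most $\sqrt{2\zeta}$, and $W_{t+1}$ increases by at most $8\sqrt{\zeta\Delta}\le\theta\delta/4$. Therefore
$$W_{t+1}\le(1-\theta)W_t-\frac{\|g_t\|^2}{4\gamma}+\frac{\theta\delta}4\le4\Delta.$$

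For $T=\lceil\theta^{-1}\log(256K)\rceil=O(H\log(2K))$, this gives $W_T\le\delta/2$ and $\sum_{t<T}\|g_t\|^2=O(\gamma\Delta)$. Since $\|\nabla E(x_T)\|^2\le\gamma\delta$, Lemma A.2 also applies with center $x_T$. It returns $z$ with $P(z)\le E(x_T)+\zeta\le\min P+\delta$.

If all ball steps succeed, their number is at most
$$J=O\big(T+\Delta/(\gamma r^2)\big)=O\big(H\log(mK)\big).$$
Give each step failure probability $1/(2J)$, and stop after at most $J$ steps. ∎

### A.2 Nonconvex objectives

*Proof of Theorem 5.3, part 3.* If $K<\log m$, use Theorem 5.2. Otherwise let
$$n=\big\lceil\min\{\sqrt m,(K/\log m)^{1/4}\}\big\rceil,\qquad D_*=\frac\tau{100n^3}.$$
Pinsker's inequality and Hoeffding's lemma give
$$\frac\tau2\|\nabla\Phi(a')-\nabla\Phi(a)\|_1^2\le\Phi(a')-\Phi(a)-\langle\nabla\Phi(a),a'-a\rangle\le\frac{\|a'-a\|_\infty^2}{2\tau}.\tag{8}$$

**The method.** An epoch starts with a vector call at the current point $x_0$. Let $\ell$ be the linearization of $F$ there, and put $r=F-\ell$, $p_t=\nabla\Phi(\ell(x_t))$ and $\bar r=\langle p_0,r\rangle$. Starting from $v_0=0$, set
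$$x_{t+1}=\arg\min_x\big\{\Phi(\ell(x))+\langle v_t,x\rangle+2L\|x-x_t\|^2\big\},\qquad d_t=x_{t+1}-x_t.$$
As in [15, 16], $v_{t+1}-v_t$ is the average of $\nabla f_i(x_{t+1})-\nabla f_i(x_t)$ over $n$ independent indices $i\sim p_0$. The epoch ends at $x_T$, where $T$ is the first time that $T=n$ or
$$D:=\sum_{t<T}\big(L\|d_t\|^2+\tau\|p_{t+1}-p_t\|_1^2\big)>D_*.$$

The error $e_t=\nabla\bar r(x_t)-v_t$, frozen when the epoch ends, is a martingale starting at $0$. Its increments have conditional second moment at most $L^2\|d_t\|^2/n$. Thus, conditionally on the start of the epoch,
$$\mathbb E\sum_{t<T}\|e_t\|^2\le L^2\,\mathbb E\sum_{t<T}\|d_t\|^2.\tag{9}$$

**Descent.** Optimality of $x_{t+1}$ means
$$\sum_ip_{t+1,i}\nabla f_i(x_0)+v_t+4Ld_t=0.\tag{10}$$
Let $S=\Phi\circ\ell+\bar r$. By (8), (10) and smoothness of $\bar r$,
$$S(x_{t+1})\le S(x_t)-3L\|d_t\|^2-\frac\tau2\|p_{t+1}-p_t\|_1^2+\frac{\|e_t\|^2}{2L}.$$

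Put $a=L\|x_{T-1}-x_0\|^2$. The stopping rule and Cauchy–Schwarz give $a\le n\min\{D,D_*\}$ and $\|p_{T-1}-p_0\|_1\le1/(10n)$. Also $\|r(x_T)\|_\infty\le a+L\|d_{T-1}\|^2$. Clip the entries of $r(x_T)$ to $[-a,a]$. Since $\Phi$ is $1$-Lipschitz in $\ell_\infty$, (8) gives
$$\begin{aligned}\Phi(F(x_T))-S(x_T)&\le2L\|d_{T-1}\|^2+a\|p_T-p_0\|_1+\frac{a^2}{2\tau}\\&\le2L\|d_{T-1}\|^2+\frac\tau4\|p_T-p_{T-1}\|_1^2+\frac a{10n}+\frac{3a^2}{2\tau}.\end{aligned}$$
The last two terms sum to at most $D/8$. Adding the descent inequalities and using (9), we obtain
$$\mathbb E\,\Phi(F(x_T))\le\Phi(F(x_0))-\tfrac18\mathbb ED.$$
Since $\Phi\circ F\ge-2\Delta$, the sum of $D$ over all epochs has expectation at most $16\Delta$.

**Stationarity.** By (10), for $t<T$,
$$\sum_ip_{t+1,i}\nabla f_i(x_t)=e_t-4Ld_t+\sum_i(p_{t+1,i}-p_{0,i})\nabla r_i(x_t).$$
The last sum has squared norm at most $(nD/\tau)\,LnD_*=LD/(100n)$. With (9), this gives
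$$\mathbb E\sum_{t<T}\mathcal G(x_t)^2\le52L\,\mathbb ED.$$
Run epochs until at least $M=\lceil10^4K\rceil$ steps have been made. Output the starting point of one of the first $M$ steps, chosen uniformly. Then $\mathbb E\,\mathcal G^2\le832L\Delta/M\le\varepsilon^2/10$.

**Cost.** At most $M/n+1$ epochs have full length. Every other epoch has $D>D_*$, so their expected number is at most $1600n^3\log m$. The expected number of evaluations is therefore
$$O\big(nK+mK/n+mn^3\log m\big)=O\big(\sqrt m\,K+mK^{3/4}\log^{1/4}m\big).$$
Abort at ten times this bound. By Markov's inequality, the total failure probability is at most $1/5$. ∎
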